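# An Exponential Lower Bound for Greedy Inverse Resolution with Macro-operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Duce builds a propositional Horn clause program by repeatedly applying the inverse resolution operator that best compresses its rules. Muggleton observed that this search is myopic and proposed a macro-operator as a remedy. We construct example sets of $N$ symbols which his macro-operator can reduce to $(\log N)^{O(1)}$ symbols. Greedy search on these sets, with or without the macro-operator, ends either with an incorrect program or with almost as many rules as there were examples, and hence with $\Omega(N/\log^2 N)$ symbols. This remains true when every move is an optimal sequence of operators, of any length, that invents up to $s^{1-\varepsilon}$ predicates, although $s$ predicates suffice for the small program. We also determine, up to logarithmic factors, how the final number of rules on these examples depends on the compression taken early. The bounds need no complexity assumption. They concern Duce's original operators, which remove the symbols they absorb and never unfold a definition.

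## 1. INTRODUCTION

Duce [8] rewrites examples into a hierarchy of rules, inventing predicates as it goes. Muggleton [9] explained its operators as inverted resolution steps and studied which programs they can reach. He also reported that its rulebase for a chess endgame was far larger than a hand-structured one. He attributed this to a myopic choice of new predicates, and proposed a *macro-operator*: invent a predicate by intra-construction, then absorb its rules wherever possible. We ask how large the loss from myopia can be, and how much of it macro-operators can prevent.

A program is a set of rules, and the body of a rule is a set of symbols. Greek letters denote such sets, and juxtaposition denotes disjoint union. The operators are as follows.

1. *Absorption* If $p\leftarrow\alpha\beta$ and $r\leftarrow\alpha$ are different rules, the body of the first is replaced by $\beta\cup\{r\}$.

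2. *Identification* If $p\leftarrow\alpha\beta$ and $p\leftarrow\alpha r$ are different rules, the first is replaced by $r\leftarrow\beta$.

3. *Intra-construction* Rules $p\leftarrow\gamma\delta_1,\dots,p\leftarrow\gamma\delta_j$ are replaced by $p\leftarrow\gamma r$ and $r\leftarrow\delta_1,\dots,r\leftarrow\delta_j$, where $r$ is new.

4. *Inter-construction* Rules $p_1\leftarrow\gamma_1\delta,\dots,p_j\leftarrow\gamma_j\delta$ are replaced by $p_1\leftarrow\gamma_1r,\dots,p_j\leftarrow\gamma_jr$ and $r\leftarrow\delta$, where $r$ is new.

5. *Truncation* Rules $p\leftarrow\alpha\beta_1,\dots,p\leftarrow\alpha\beta_j$, with some $\beta_i$ non-empty, are replaced by $p\leftarrow\alpha$.

Duce's sixth operator, dichotomization, needs rules with opposite conclusions and has no instance in our programs. We require a new predicate to receive either two or more rules, or a body of two or more symbols. This excludes only the invention of a constant or of a second name for one symbol. The *size* of a program is its number of symbol occurrences, heads included.

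We give a family of examples on which a greedy search either changes the meaning of the examples or ends with nearly one rule per example. For examples of size $N$, its result exceeds the best derivable program by a factor $N/(\log N)^{O(1)}$. No compressing search can lose more than a factor $N$. The bound survives macro-operators, approximate evaluation of moves, and a limited number of vetoes by the user, provided that inter-construction remains available (Theorem 3).

The cause lies in the examples themselves. Every correct derivation that compresses them appreciably while it has few predicates, however its steps are chosen, makes the small program unreachable. Theorems 1 and 2 give nearly matching bounds on this effect.

The closest lower bounds that we know concern other forms of compression. For grammar compression of strings of length $N$, Bannai *et al.* [1] and Hucke [4] proved ratios $\Omega(\log N/\log\log N)$ for RePair and Greedy respectively. The ratio of those algorithms is $O((N/\log N)^{2/3})$ [3], so a nearly linear loss cannot occur there. Przybocki *et al.* [11] showed that bounded variable addition loses a factor of about $3/2$ on the at-most-one constraint, whatever heuristic guides it. Liu *et al.* [7] proved optimal refactoring of logic programs NP-hard. Greedy compression also drives library learners such as Stitch [2]. We know of no earlier lower bound on the loss incurred by Duce's search.

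Several of our tools are borrowed. Exchanging parts of parse trees is the classical method for monotone arithmetic circuits [5, 12]. Lemmas 2 and 3 adapt the argument by which Komarath *et al.* [6] extract a tree decomposition from a parse tree. Lines over a finite field were used to limit sharing by Nechiporuk [10]. Hucke [4] likewise first forces a greedy algorithm's choices and then bounds every continuation. The new elements are the examples, and an analysis that applies to every program with few invented predicates without following the search step by step.

## 2. THE EXAMPLE DOMAIN

### 2.1. The examples

Fix integers $n\ge5$ and $m\ge8$. Put $\ell=2mn(n-1)$, and let $q\ge2\ell^2$ be prime.

A *position* consists of a serial number in $\{1,\dots,m\}$ and an unordered pair of *ends* $(i,a)$ and $(j,b)$. Here $i\ne j$ are *indices* in $\{1,\dots,n\}$, and $a,b\in\{0,1\}$. There are $4m\binom n2=\ell$ positions, which we identify with distinct elements of the field $\mathbb F_q$.

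For each position $z$, with indices $i$ and $j$, and each $y\in\mathbb F_q$, there are two primitive symbols $u(z,y,i)$ and $u(z,y,j)$. These two form a *couple*. Thus the primitives are partitioned into $\ell q$ couples.

A *line* is one of the $q^2$ polynomials $f$ over $\mathbb F_q$ of degree at most one. Define the *bundles*

$$B(f,i,a)=\{u(z,f(z),i):(i,a)\text{ is an end of }z\}.$$

Each has $2m(n-1)$ members. For a line $f$ and $x\in\{0,1\}^n$, the *example*

$$e(f,x)=B(f,1,x_1)\cup\dots\cup B(f,n,x_n)$$

has $\ell$ members. The input $E$ consists of all rules $h\leftarrow e(f,x)$. Its number of rules and its size are

$$M=q^22^n,\qquad N=M(\ell+1).$$

We shall use four facts.

**(F1)** Two examples have the same line if they share two primitives that do not form a couple, and in particular if they share three. Indeed, their lines then agree at two positions.

**(F2)** If $e(f,x)$ and $e(f',x')$ share a primitive $u(z,y,i)$, then $x_i=x'_i$.

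**(F3)** If $e\ne e'$ are examples, then $|e-e'|\ge3$. On the same line they differ by a whole bundle. On different lines they share at most two primitives.

**(F4)** An example contains exactly $m$ couples for each pair of indices, and so $\ell/4$ couples in all. A couple is contained in exactly $q2^{n-2}=M/(4q)$ examples.

### 2.2. The target

The *target program* has, for each line $f$, the rules

$$h\leftarrow p_{f,1}\cdots p_{f,n},\qquad p_{f,i}\leftarrow B(f,i,0),\qquad p_{f,i}\leftarrow B(f,i,1)\qquad(1\le i\le n).$$

It has $s=nq^2$ invented predicates and size $q^2(2\ell+3n+1)$. The examples are exactly the minimal sets of primitives from which it derives $h$, so they are exhaustive and free of noise.

Each predicate of the target serves one line. A couple occurs on $q$ lines, and naming it saves more symbols than all the examples of one line contain. However, a couple joins members of two bundles that the target keeps apart.

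## 3. THEORY

We take up three questions in turn.

1. *Persistence* What do later operators preserve of earlier choices? (Section 3.1.)
2. *Price* What does early compression cost in the final program? (Section 3.2.)
3. *Search* Can macro-operators avoid paying this price? (Section 3.3.)

### 3.1. Derivations refine proofs

**Definition 1** A *derivation* is a finite sequence of programs that starts with $E$, each obtained from the one before by an operator. The *saving* of a program is $N$ minus its size. A program is *correct* if it derives $h$ from a set of primitives exactly when that set includes an example. A derivation is correct if its last program is.

Each operator produces a program that entails its predecessor. Hence every program in a correct derivation is correct.

**Definition 2** A *proof* in $P$ is a finite tree whose root is labelled $h$ and whose leaves are labelled by primitives. At each internal node a rule of $P$ is used: its head labels the node, and its body symbols label the children, one each. The *yield* of a node is the set of primitives in its subtree. The *branches* at an internal node are the subtrees of its children, together with the part of the tree outside its own subtree.

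**Remark 1** If two proofs have nodes with the same label, the subtree at one may replace the subtree at the other. If they use the same rule at these nodes, any one branch may be replaced by the corresponding branch of the other proof. In both cases the result is a proof.

**Lemma 1** Let $P$ occur in a correct derivation and have $t$ invented predicates.

(a) No primitive is the head of a rule. Symbols can be given integer weights so that each rule's head has the total weight of its body. The weight is $1$ for primitives, $\ell$ for $h$, and at least $2$ for invented predicates.

(b) Every rule is used in some proof, and there are at most $M+t$ rules.

(c) The leaves of any proof are distinct and form an example.

(d) If $Q$ occurs later in the derivation, each proof in $P$ has a counterpart in $Q$ which proves the same example and has all the yields of the original among its yields.

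*Proof* Part (c) follows from (a). A proof has $\ell$ leaves, and by correctness they include an example, which has $\ell$ members.

Parts (a) and (b) hold for $E$. Assume them for $P$, and let $P'$ be the next program. We prove them for $P'$, together with (d) for this one step. We begin with two observations.

First, $P$ cannot contain both $p\leftarrow\alpha u$ and $p\leftarrow\alpha u'$ for different primitives $u,u'$. Otherwise take a proof that uses the first rule and substitute the second at one node. This gives two examples that differ in one primitive, contrary to (F3).

Second, if $P$ contains $p\leftarrow\alpha\beta$ with $\beta$ non-empty, then $P'$ cannot contain $p\leftarrow\alpha$. Otherwise take a proof that uses the longer rule and delete the subtrees for $\beta$ at that node. Since $P'$ entails $P$, it derives $h$ from the remaining primitives. There are fewer than $\ell$ of these, contrary to correctness.

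The second observation excludes truncation. It also excludes an absorption in which $r$ already belongs to $\beta$, since bodies are non-empty by (a).

Any other absorption preserves (a). In an identification, $\beta$ has the weight of $r$. If $r$ were primitive, $\beta$ would be a single different primitive, contrary to the first observation. So (a) is again preserved.

In an inter-construction, give $r$ the weight of $\delta$, which is at least $2$. In an intra-construction the $\delta_i$ have a common weight, which we give to $r$. If $j=1$, this is at least $2$ by our requirement on new predicates. If $j\ge2$, the $\delta_i$ are distinct, so the weight is not $0$, and the first observation shows that it is not $1$.

In all four cases, each deleted rule is the resolvent on $r$ of two rules of $P'$. We can therefore translate a proof in $P$ by inserting a node labelled $r$ at each use of a deleted rule. This preserves the old yields, giving (d). Every rule of $P'$ appears in the translation of some proof. Finally, the number of rules grows only when a predicate is invented, and then by at most one. This gives (b). □

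It follows that every example has a proof in $P$, and that no rule has size greater than $\ell+1$. For the rest of this subsection, all proofs are in one program of a correct derivation.

**Definition 3** A node of a proof of $e(f,x)$ *splits* the index $i$ if $B(f,i,x_i)$ meets at least two branches at that node. The proof *ties* the pair $\{i,j\}$ if the yield of some node is a couple whose position has indices $i$ and $j$.

By Lemma 1(d), a tie persists in the counterparts of a proof in all later programs. We now show that a proof with many ties must use a rule that serves few examples.

**Lemma 2** If a node splits at least $k\ge3$ indices, the rule used there occurs in proofs of at most $2^{n-k}$ examples.

*Proof* Let the node lie in a proof of $e=e(f,x)$, and let $I$ be the set of indices that it splits. Suppose that a proof of $e'$ uses the same rule. Let $X$ and $X'$ be the leaf sets of a pair of corresponding branches. By Remark 1 and Lemma 1(c), $e''=(e-X)\cup X'$ is an example.

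For each $i\in I$, the set $e-X$ contains a member of $B(f,i,x_i)$. By (F1) and (F2), $e''$ therefore has line $f$ and includes all these bundles. Hence $B(f,i,x_i)\cap X\subseteq X'\subseteq e'$ for every $i\in I$.

This holds for every branch, so $e'$ includes $B(f,i,x_i)$ for every $i\in I$. Thus $e'=e(f,x')$, where $x'$ agrees with $x$ on $I$. □

Write

$$A(d)=\binom n2-\binom{n-d}2=\sum_{j=0}^{n-1}\min(d,j)$$

for the number of pairs of indices that meet a given set of $d$ indices. Note that $mA(n-1)=\ell/4$.

**Lemma 3** Let $3\le k\le n$. If a proof ties more than $A(k-2)$ pairs, some node of it splits at least $k$ indices.

*Proof* Let $S_i$ be the subtree formed by the paths between the leaves of the $i$th bundle. An internal node splits $i$ exactly when it lies in $S_i$.

A node that ties $\{i,j\}$ has one leaf of each of these two bundles below it, and further leaves of each elsewhere. It therefore lies in both $S_i$ and $S_j$.

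Let $v_i$ be the top node of $S_i$, which is internal. List the indices in order of non-increasing depth of $v_i$. Suppose that $S_i$ meets a later $S_j$. The path from a common node up to $v_j$ passes through $v_i$, so $v_i\in S_j$.

If no node splits $k$ indices, each index is thus tied to at most $k-2$ later ones. The number of tied pairs is then at most $\sum_{j=0}^{n-1}\min(k-2,j)=A(k-2)$. □

### 3.2. The price of early compression

Put $T=q^2/(2\ell)$, and call a program in a correct derivation *early* if it has at most $T$ invented predicates. The next lemma shows that an early program can obtain a large saving only by naming couples. It also shows that naming couples remains profitable until nearly all their occurrences are used up.

**Lemma 4** Let $P$ be early, with saving $\sigma$.

(a) One can choose a proof of each example so that the total number of tied pairs, summed over these proofs, is at least $(\sigma-3M)/m$.

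(b) If $\sigma\le M(\ell/4-4)$, there are at least $2q$ couples each of which is contained in the bodies of at least $M/(2\ell q)$ rules.

*Proof* Let $P$ have $t\le T$ invented predicates. Then

$$(\ell+1)(2^n+1)t\le M. \tag{1}$$

Call an internal node of a proof *local* if its label has weight at most $\ell-3$ and its yield is not a couple. Its label $r$ is then an invented predicate.

Suppose that such a node has yield $X$ in a proof of $e$, and that $r$ also labels a node with yield $X'$ in a proof of $e'$. Then $X\cup(e'-X')$ is an example. It shares with $e$ two primitives that do not form a couple, and it shares at least three primitives with $e'$. By (F1), $e$ and $e'$ have the same line.

Hence local nodes occur in proofs on at most $t$ lines. Let $G$ be the set of examples on the other lines, so that $|G|\ge M-t2^n$.

Choose any proof of each example. For $e\in G$, take a deepest node $v$ whose weight is at least $\ell-2$, and call the rule used there the *main rule* of $e$. Each child of $v$ either is a leaf or has a couple as its yield. Let $\mu(e)$ count the children of the second kind. The size of the main rule lies between $\ell-1-\mu(e)$ and $\ell+1-\mu(e)$.

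Different members of $G$ have different main rules. To see this, suppose that $e$ and $e'$ have the same one. Every branch at $v$ has at most two leaves. Replacing it by the corresponding branch for $e'$ gives an example that differs from $e$ in at most two primitives, and so equals $e$ by (F3). Corresponding branches therefore have the same leaves, and $e=e'$.

Counting only the main rules, and using (1), we obtain

$$N-\sigma\ \ge\ \sum_{e\in G}\bigl(\ell-1-\mu(e)\bigr)\ \ge\ N-3M-\sum_{e\in G}\mu(e).$$

By (F4), the chosen proof of $e\in G$ ties at least $\mu(e)/m$ pairs. This proves (a).

There are at most $M+t-|G|$ other rules, each of size at most $\ell+1$. Hence

$$N-\sigma\le(\ell+1)(M+t)-\sum_{e\in G}\mu(e),\qquad\text{that is,}\qquad\sum_{e\in G}\mu(e)\le\sigma+(\ell+1)t.$$

Let $\nu(e)$ count the couples contained in the body of the main rule of $e$. Of the $\ell/4$ couples in $e$, at most two have a member outside the subtree at $v$. Each of the others is counted by $\mu(e)$ or by $\nu(e)$. Using (1) again,

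$$\sum_{e\in G}\nu(e)\ \ge\ (M-t2^n)(\ell/4-2)-\sigma-(\ell+1)t\ \ge\ M(\ell/4-3)-\sigma.$$

Under the hypothesis of (b), this is at least $M$. There are $\ell q$ couples, so those counted fewer than $M/(2\ell q)$ times contribute at most $M/2$ to the sum. By (F4), no couple is counted more than $M/(4q)$ times. At least $2q$ couples must therefore be counted at least $M/(2\ell q)$ times, each time in a different main rule. □

**Theorem 1** Let $3\le k\le n$. If a correct derivation passes through an early program with saving at least $M(mA(k-1)-4)$, its last program has at least

$$\Bigl(1-\frac7m\Bigr)\frac{2}{n-k+2}\;q^22^k$$

rules. In particular, an early saving of at least $M(\ell/4-4)$ forces at least $(1-7/m)M$ rules.

*Proof* Choose proofs in the early program as in Lemma 4(a). On average they tie at least $A(k-1)-7/m$ pairs. Let $\phi$ be the fraction of them that tie more than $A(k-2)$ pairs, and put $d=n-k+1$. We have

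$$A(k-1)-A(k-2)=d,\qquad\binom n2-A(k-2)=\binom{d+1}2.$$

No proof ties more than $\binom n2$ pairs, so $\phi\binom{d+1}2\ge d-7/m$. It follows that $\phi\ge2(1-7/m)/(d+1)$.

By Lemma 1(d), these $\phi M$ examples have proofs in the last program that retain all their ties. By Lemmas 3 and 2, each such proof uses a rule that occurs in proofs of at most $2^{n-k}$ examples. The last program therefore has at least $\phi M/2^{n-k}=\phi q^22^k$ rules. The final assertion is the case $k=n$. □

The next theorem shows that this bound is nearly attained for every $k$, and that the target is derivable.

**Theorem 2** Let $1\le k\le n$. There is a correct derivation, in which every operator reduces the size, that passes through an early program with saving at least $M(mA(k-1)-1)$ and ends with at most $(n-k+2)\,q^22^k$ rules. For $k=1$ it consists of $nq^2$ applications of the macro-operator of [9] and ends with the target.

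*Proof* Take in turn each couple whose position has an index less than $k$, and apply inter-construction to it in all rules containing it. Each step saves $M/(4q)-3>0$ symbols. At most $\ell q\le T$ predicates are invented. By (F4), the total saving is at least

$$MmA(k-1)-3\ell q\ \ge\ M(mA(k-1)-1).$$

Now group the rules for $h$ by the values of $f,x_1,\dots,x_{k-1}$. Within one group, the bodies are the disjoint unions

$$F\,D_{k,x_k}\cdots D_{n,x_n}.$$

Here $F$ holds the symbols from positions with both indices less than $k$. The set $D_{i,x_i}$ holds the symbols from positions with one index $i$ and the other less than $k$, together with the primitives $u(z,f(z),i)$ from positions with both indices at least $k$. Within the group, $F$ is fixed and $D_{i,x_i}$ depends only on $i$ and $x_i$. The sets $D_{i,0}$ and $D_{i,1}$ are disjoint, and each has at least two members.

For $i=k,\dots,n$, choose two current rules for $h$ in the group that differ only in the choice of $D_{i,0}$ or $D_{i,1}$. Apply intra-construction to them, creating $r\leftarrow D_{i,0}$ and $r\leftarrow D_{i,1}$. Then absorb these new rules into the group's other rules for $h$, which merge in pairs.

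Each absorption reduces the size. The intra-construction saves $|\gamma|-2$ symbols, where $\gamma$ is the common part of the two bodies. If $k\le2$, then $|\gamma|\ge n-k\ge3$. If $k\ge3$, then $|\gamma|\ge|F|\ge3m$. So this step also reduces the size.

Each of the $q^22^{k-1}$ groups ends with $2(n-k+1)+1$ rules. There are at most $\ell q\le q^2$ further rules defining couples, which gives the stated total. Unfolding the invented predicates returns exactly $E$, so the derivation is correct.

For $k=1$ no couple is named, and the sets $D_{i,a}$ are the bundles. By (F1), a bundle occurs in no other group, so each round absorbs the new predicate wherever possible. The result is the target. □

In the terminology of [9], the case $k=1$ shows that $E$ is a characteristic sample of the target. Together, the two theorems give the price of any fixed fraction of early compression.

**Corollary 1** Fix $m$ and $0<\eta<1/4$, and let $n\to\infty$. Among correct derivations that pass through an early program with saving at least $\eta N$, the least final number of rules is

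$$q^2\,2^{(1-\sqrt{1-4\eta})\,n\;\pm\;O(\log n)}.$$

*Proof* Uniformly in $k$,

$$\frac{mA(k-1)}{\ell+1}=\frac{1-(1-k/n)^2}{4}+O(1/n).$$

Apply Theorem 1 with $k$ a sufficiently large constant below $(1-\sqrt{1-4\eta})n$, and Theorem 2 with $k$ a sufficiently large constant above it. □

For example, saving just one per cent of the symbols early raises the attainable number of rules from at most $(2n+1)q^2$ to more than $q^22^{0.02n}$, for large $n$.

### 3.3. Search with macro-operators

The *value* of a pair of primitives is the number of rule bodies that contain both, minus three. When positive, this is the reduction obtained by applying inter-construction to the pair in all those rules. The reductions for disjoint pairs add.

**Definition 4** Let $L\ge1$ and $R\ge0$ be integers, and let $K\ge1$. A *run* with *horizon* $L$, *slack* $K$ and $R$ *vetoes* is a derivation divided into consecutive *moves*, subject to the following conditions.

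(1) At the start and after each move, the user may veto any $R$ or fewer pairs of primitives. These vetoes replace the previous ones.

(2) Each move invents at most $L$ predicates. It reduces the size by at least $1/K$ times the greatest total value of at most $L$ disjoint unvetoed pairs.

(3) The run stops only when no unvetoed pair has positive value.

A move may contain any number of operators, including ones that increase the size. The user may reject any number of proposals other than inter-constructions of pairs. The definition covers the following searches.

- Duce, choosing an acceptable operator of greatest reduction, has horizon $1$ and slack $1$. Adding the macro-operator of [9] to its repertoire changes neither.
- Adding any macro-operators that invent at most $L$ predicates each, and choosing the best move, gives horizon $L$ and slack $L$.
- Choosing the best of *all* correct operator sequences that invent at most $L$ predicates gives horizon $L$ and slack $1$.

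If a search only comes within a given factor of its best move, its slack is multiplied by that factor.

**Theorem 3** Suppose that $4K\ell^3\max(q,L)\le q^2$ and $R\le q$. Then every correct run on $E$ with horizon $L$, slack $K$ and $R$ vetoes ends with at least $(1-7/m)M$ rules.

*Proof* Put

$$\theta=M(\ell/4-4),\qquad g=\frac{M}{4\ell q},\qquad\lambda=\min(q,L).$$

Note that $g\ge3$. Suppose that the current program is early and has saving less than $\theta$. By Lemma 4(b), at least $2q$ couples have value at least $2g-3\ge g$. Couples are disjoint, and at least $q$ of these are unvetoed. So the run continues, and its next move saves at least $\lambda g/K$.

Suppose that the first $j$ moves all start from early programs with saving less than $\theta$. Then

$$(j-1)\lambda g/K<\theta<\ell^2qg.$$

The number of predicates invented by these $j$ moves is therefore at most

$$jL\ \le\ K\ell^2\max(q,L)+L\ \le\ 2K\ell^2\max(q,L)\ \le\ T.$$

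Hence the program after move $j$ is also early. By induction, the run continues through early programs until its saving is at least $\theta$. Theorem 1 now applies. □

**Corollary 2** Fix $0<\delta,\varepsilon<1$ and $c\ge0$. There are arbitrarily large example sets, with $M$ examples and $N$ symbols, that have the following properties.

(a) The macro-operator of [9] derives from them a correct program with $(\log N)^{O(1)}$ symbols and $s$ invented predicates, where $s^{1-\varepsilon}\ge(\log N)^c$.

(b) Every correct run with horizon at most $s^{1-\varepsilon}$, slack at most $(\log N)^c$ and at most $(\log N)^c$ vetoes ends with at least $(1-\delta)M$ rules. It therefore ends with $\Omega(N/\log^2N)$ symbols.

*Proof* Take $m=\lceil7/\delta\rceil$ and a prime $q$ between $n^C$ and $2n^C$. Here $C$ is a constant large enough that

$$C>c+6,\qquad 2C\varepsilon>c+7,\qquad 2C(1-\varepsilon)>c.$$

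Then $\ell=\Theta(n^2)$, $\log N=\Theta(n)$ and $s=nq^2$. For large $n$, part (a) follows from Theorem 2 with $k=1$, and the hypotheses of Theorem 3 hold for every run in (b). Finally, $M=N/(\ell+1)=\Theta(N/\log^2N)$. □

The horizon in Corollary 2 is close to the largest possible. With horizon $s$, an exhaustive search finds in its first move a program no larger than the target. Theorem 3 shows that with slack $1$ and $q\ge4\ell^3$, every horizon up to $s/(4n\ell^3)$ fails. For fixed $m$, this falls short of $s$ by a factor of only $O(\log^7N)$.

For Duce itself we may take $m=8$ and $4\ell^3\le q\le8\ell^3$. The target then has $O(\log^{14}N)$ symbols, and Duce's result, if correct, is larger by a factor $\Omega(N/\log^{16}N)$.

## 4. DISCUSSION

The macro-operator of [9] is sufficient to build our target, with every step reducing the size. The difficulty lies entirely in choosing moves by the compression they achieve. Evaluating macro-operators exactly, which [9] identifies as the main practical obstacle, would not remove it. A search that plans the invention of $s^{1-\varepsilon}$ predicates at a time still keeps nearly one rule per example.

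These are worst-case results, and they do not say what caused the loss on the chess endgame. The proofs also depend on the form of the operators. Lemma 1 uses the facts that absorption removes the symbols it absorbs and that no operator unfolds a definition. Theorem 3 uses the availability of inter-construction. We prove nothing about searches that depart from these conditions. In particular, the inverse operators $Abs^{-1}$ and $Intra^{-1}$, which serve in [9] to construct samples, are able to undo ties. Whether a search that also uses them can guarantee a useful ratio remains open.
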